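# Rotating consensus with transmission delay and large reaction delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether consensus in the Hegselmann–Krause model with reaction delay $\sigma$ and transmission delay $\tau-\sigma>0$ requires a short reaction time. It does not, because the agents can agree without coming to rest. We consider strictly decreasing influence functions that vanish at infinity and have decay exponent at most one. For $N\ge3$ agents in dimension $d\ge2$, every $\sigma\ge2/3$ and every $\tau\ge4\sigma$, there is a locally exponentially stable consensus in which the common opinion travels on a circle with period $\tau+\sigma$. For $d\ge3$ we find the critical ratio $r_c\approx1.716$: whenever this state exists, it is stable for all large groups if $\tau/\sigma>r_c$, and linearly unstable for every group otherwise. For $\tau=2\sigma$, $\sigma>2\pi/(3\sqrt3)$, $N\ge9$ and the influence function $(1+s)^{-\alpha}$, every initial datum outside a subspace of finite codimension leads to consensus once $\alpha>0$ is small enough, depending on the datum. Finally, if $\sigma<1$ and the decay exponent is below one, large groups reach consensus for all $\tau$ and all data, with asymptotically $(\tau+\sigma)$-periodic velocity.

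## 1 Introduction and main results

Let $N\ge2$ agents hold opinions $x_i(t)\in\mathbb R^d$, $i\in[N]:=\{1,\dots,N\}$. Continelli, Haskovec and Pignotti [2] studied a version of the Hegselmann–Krause model [7] in which an agent needs a time $\sigma$ to react, and a message needs a further time $\kappa$ to arrive. With $\tau:=\sigma+\kappa$ and $\nu:=1/(N-1)$, their system is

$$\dot x_i(t)=\nu\sum_{j:j\ne i}f\big(x_j(t-\tau)-x_i(t-\sigma)\big),\qquad f(z):=\psi(|z|)z. \tag{1.1}$$

We take $0<\sigma<\tau$ and an initial datum $x^0\in X:=C([-\tau,0],\mathbb R^{Nd})$. The influence function $\psi\in C^1([0,\infty))$ is positive and satisfies, for some $\alpha\in(0,1]$,

$$\psi(0)=1,\qquad \lim_{s\to\infty}\psi(s)=0,\qquad 0<-s\psi'(s)\le\alpha\psi(s)\quad\text{for }s>0. \tag{1.2}$$

Examples are $(1+s)^{-\alpha}$ and $(1+s^2)^{-\alpha/2}$. As in [2], a solution *reaches consensus* if $d_x(t):=\max_{i,j}|x_i(t)-x_j(t)|$ tends to zero.

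The consensus theorem of [2] requires $\tau<\frac12\ln2$, and some restriction on $\sigma$ looks unavoidable. Indeed, if $\tau=\sigma$, the mean opinion is conserved, so a consensus must come to rest, and the rest states are linearly unstable for $\sigma>\frac\pi2\frac{N-1}N$. For $\tau>\sigma$, however, the mean is not conserved. In [2] this is a technical obstacle, but it also allows the agents to agree on a moving opinion. We therefore ask: *can the transmission delay compensate for an arbitrarily slow reaction?*

To state the answer, set

$$T:=\tau+\sigma,\qquad \omega:=\frac{2\pi}T,\qquad \theta:=\omega\sigma\in(0,\pi),\qquad a_*:=\frac{\omega}{2\sin\theta}. \tag{1.3}$$

If $a_*<1$, there is a unique $\rho>0$ with $\psi(\rho)=a_*$. If moreover $d\ge2$, then for every $c\in\mathbb R^d$ and every orthonormal pair $p,q\in\mathbb R^d$, system (1.1) has the solution

$$x_i(t)=c+\frac{\rho}{2\sin\theta}\,(p\cos\omega t+q\sin\omega t),\qquad i\in[N]. \tag{1.4}$$

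**Definition 1.1.** We call (1.4) a *rotating consensus*. It is *exponentially stable* if there are $\delta,C,b>0$ with the following property. Whenever $x^0$ lies at distance $\eta\le\delta$ from the initial segment of a solution (1.4), there is a solution $\tilde x$ of the form (1.4) with $|x(t)-\tilde x(t)|\le C\eta e^{-bt}$ for $t\ge0$. It is *linearly unstable* if it has a Floquet multiplier of modulus greater than one.

Let $\theta_c\approx2.314$ be the root of $\theta=\pi\sin\theta$ in $(0,\pi)$, and let $r_c:=2\pi/\theta_c-1\approx1.716$.

**Theorem 1.1.** *Assume (1.2), $d\ge2$ and $a_*<1$.*

1. *If $\dfrac{\theta}{\sin\theta}<\dfrac{2(N-1)}N$, the rotating consensus is exponentially stable. This inequality and $a_*<1$ both hold whenever $N\ge3$, $\sigma\ge2/3$ and $\tau\ge4\sigma$.*
2. *If $\tau/\sigma>r_c$, it is exponentially stable for all $N\ge N_0$, where $N_0$ depends only on $\tau/\sigma$.*
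3. *If $d\ge3$, and either $\tau/\sigma\le r_c$ or $N=2$, it is linearly unstable.*

Thus, for $d\ge2$, $N\ge3$ and arbitrarily large $\sigma$, a transmission delay of $3\sigma$ or more produces an open set of initial data that reach consensus. The mechanism is simple. Although the agents agree, each perceives the others at distance $\rho$, so the coupling strength drops from $1$ to $a_*$. Overreaction is governed by the product

$$a_*\sigma=\frac{\theta}{2\sin\theta},$$

which depends only on $\tau/\sigma$ and tends to $1/2$ as this ratio grows. The linear two-agent model of [2] cannot show this effect. The restriction $\alpha\le1$ in Theorem 1.1 is sharp, see Remark 3.5.

To our knowledge, no earlier consensus result for (1.1) allows arbitrarily large $\sigma$. Unconditional consensus is known when there is no reaction delay [5], while the results with reaction delay in [2, 6] assume it to be small. For linear coupling and two delays, Hunt, Korniss and Szymanski [11] computed the two-agent stability region. Tian and Liu [13] gave a condition independent of the transmission delay, which here reads $\sigma<1/2$. The closest phenomenon we know is the delay-induced rotating state of second-order self-propelled swarms with linear attraction. It was studied by simulation and linear stability analysis in [3, 9, 12]; see also the survey [10].

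Theorem 1.1 is local. Our second result shows that the set of data reaching consensus can be very large, also for scalar opinions. Let $\Delta_x^0:=\max_{i,j}\max_{s,t\in[-\tau,0]}|x_i^0(s)-x_j^0(t)|$.

**Theorem 1.2.** *Let $\tau=2\sigma$, $\sigma>2\pi/(3\sqrt3)$, $N\ge9$, $d\ge1$ and $\psi(s)=(1+s)^{-\alpha}$. There is a bounded surjective real-linear map $\ell:X\to\mathbb C^d$, independent of $\alpha$, with the following property. For every $\varepsilon>0$ there is $\alpha_0=\alpha_0(\varepsilon,\sigma,N,d)>0$ such that, if $0<\alpha\le\alpha_0$ and*

$$0<\Delta_x^0\le1/\varepsilon,\qquad |\ell(x^0)|\ge\varepsilon\Delta_x^0, \tag{1.5}$$

*then $d_x(t)$ decays exponentially, while the opinions do not converge.*

The map $\ell$ is given by (4.2) with $a=1$. Every datum outside its kernel, which has codimension $2d$, reaches consensus for all sufficiently small $\alpha>0$. In contrast, for $\alpha=0$ and $\sigma\ge\pi/2$ the disagreement has exponentially growing modes (Remark 3.4). We do not claim that one $\alpha_0$ works for all these data. Data that are constant in time lie in $\ker\ell$ and are not covered.

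For moderate reaction delays, no condition on the datum is needed.

**Theorem 1.3.** *Assume (1.2) with $\alpha<1$, and let $\sigma<1$. There is $N_0=N_0(\alpha,\sigma)$ such that $d_x(t)$ decays exponentially for all $N\ge N_0$, $d\ge1$, $\tau>\sigma$ and $x^0\in X$.*

This range includes delays with $a_*<1$, for which the common opinion can keep moving. The last result shows that the period $\tau+\sigma$ is not special to circles.

**Theorem 1.4.** *Assume (1.2). Every solution with $\int_0^\infty d_x\,dt<\infty$ satisfies $\dot x_i(t+T)-\dot x_i(t)\to0$ as $t\to\infty$, for all $i\in[N]$. If $a_*\ge1$, then $\dot x_i(t)\to0$.*

For a single scalar common opinion, (1.1) reduces to a Volterra equation whose symmetric periodic solutions were studied by Chow, Diekmann and Mallet-Paret [1]. The proof of Theorem 1.4 adapts Herz's Lyapunov argument for delay equations with a symmetric kernel [8].

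Section 2 treats a group that is already in agreement. Section 3 contains the proof of Theorem 1.1, and Section 4 that of Theorem 1.2. Theorems 1.3 and 1.4 are proved in Section 5. A lemma on characteristic roots is deferred to Appendix A.

## 2 Toy model: a single common opinion

We first record some consequences of (1.2). The map $f$ is a $C^1$ gradient, the function $s\psi(s)$ is nondecreasing, and

$$(1-\alpha)\psi(|z|)I\le Df(z)\le\psi(|z|)I\le I,\qquad |\psi(s)-\psi(r)|\le\alpha\,|\ln(s/r)|. \tag{2.1}$$

If all agents have the same history $y$, then (1.1) becomes

$$\dot y(t)=f\big(y(t-\tau)-y(t-\sigma)\big).$$

Identify a plane in $\mathbb R^d$ with $\mathbb C$ and let $y(t)=Re^{\mathrm i\omega t}$. Since $e^{-\mathrm i\omega\sigma}=e^{-\mathrm i\theta}$ and $e^{-\mathrm i\omega\tau}=e^{\mathrm i\theta}$, we have

$$y(t-\tau)-y(t-\sigma)=2R\sin\theta\;\mathrm ie^{\mathrm i\omega t}.$$

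For $R>0$, therefore, $y$ is a solution exactly when $\psi(2R\sin\theta)=a_*$. This gives (1.4).

Next, replace $\psi$ by a constant $a>0$. The matrix with zero diagonal and off-diagonal entries $\nu$ has the simple eigenvalue $\mu=1$ and the eigenvalue $\mu=-\nu$ of multiplicity $N-1$. We call the corresponding modes *collective* and *transverse*. They solve $\dot u=a(\mu u(t-\tau)-u(t-\sigma))$, whose characteristic function is

$$h_\mu(s;a):=s+a\,(e^{-s\sigma}-\mu e^{-s\tau}). \tag{2.2}$$

We use the following standard facts on autonomous linear retarded equations [4]. Every right half-plane contains finitely many zeros of the characteristic determinant. The solution operator over a time $t\ge\tau$ is compact, and its nonzero eigenvalues are the numbers $e^{\lambda t}$ with $\lambda$ such a zero. The algebraic multiplicity of an eigenvalue is the total order of the corresponding zeros. Finally, all zeros of $s+ae^{-s\sigma}$ have negative real part if $0<a\sigma<\pi/2$.

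For the collective mode at $a=a_*$ we write

$$h_1(s;a_*)=sP(s),\qquad P(s):=1+a_*\int_\sigma^\tau e^{-sr}\,dr.$$

The numbers $p_m:=P(\mathrm im\omega)$, $m\in\mathbb Z$, are

$$p_0=1+a_*\kappa,\qquad p_m=1-\frac{\sin m\theta}{m\sin\theta}\quad(m\ne0). \tag{2.3}$$

Hence $p_{\pm1}=0$, and $p_m>0$ for all other $m$.

**Lemma 2.1.** *The function $Z(s):=P(s)/(1-e^{-sT})$ has poles only at the points $\mathrm im\omega$ with $|m|\ne1$. At all other points with $\operatorname{Re}s\ge0$ it satisfies $\operatorname{Re}Z\ge1/2$. In particular, the only zeros of $h_1(\cdot;a_*)$ with $\operatorname{Re}s\ge0$ are $0$ and $\pm\mathrm i\omega$, and they are simple.*

*Proof.* In $L^2(0,T)$ we have $a_*\mathbf 1_{[\sigma,\tau]}(r)=T^{-1}\sum_m(p_m-1)e^{\mathrm im\omega r}$. Integration against $e^{-sr}$ gives

$$\frac{P(s)-1}{1-e^{-sT}}=\frac1T\sum_{m\in\mathbb Z}\frac{p_m-1}{s-\mathrm im\omega}.$$

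We add the partial fraction expansion $(1-e^{-sT})^{-1}=\frac12+T^{-1}\sum_m(s-\mathrm im\omega)^{-1}$, summed symmetrically, and obtain

$$Z(s)=\frac12+\frac1T\sum_{m\in\mathbb Z}\frac{p_m}{s-\mathrm im\omega}.$$

The claims follow from (2.3). ∎

## 3 Stability of the rotating consensus

### 3.1 Auxiliary results

By Euclidean invariance it suffices to linearize at $x_i=Re^{\mathrm i\omega t}$, with $R=\rho/(2\sin\theta)$. Put $n(t):=\mathrm ie^{\mathrm i\omega t}$ and $\beta:=-\rho\psi'(\rho)/\psi(\rho)\in(0,1]$. The variational equation splits into the modes

$$\dot u(t)=a_*\big(I-\beta\,n(t)\otimes n(t)\big)\big(\mu u(t-\tau)-u(t-\sigma)\big),\qquad \mu\in\{1,-\nu\}.$$

Each of the $d-2$ components normal to the plane of rotation has characteristic function $h_\mu(\cdot;a_*)$. In the plane, the $T$-periodic substitution $u=n(t)w$, $w\in\mathbb C$, gives the autonomous equation

$$\dot w+\mathrm i\omega w=a_*(\zeta-\beta\operatorname{Re}\zeta),\qquad \zeta:=\mu e^{-\mathrm i\omega\tau}w(t-\tau)-e^{-\mathrm i\omega\sigma}w(t-\sigma).$$

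Let $s_\pm:=\lambda\pm\mathrm i\omega$, $h_\pm:=h_\mu(s_\pm;a_*)$ and $g_\pm:=s_\pm-h_\pm$. In the variables $(w,\bar w)$, the characteristic determinant is

$$\chi_\mu(\lambda)=\det\begin{pmatrix}h_++\frac\beta2g_+&\frac\beta2g_-\\[2pt] \frac\beta2g_+&h_-+\frac\beta2g_-\end{pmatrix}=(1-\beta)h_+h_-+\frac\beta2\,(s_+h_-+s_-h_+). \tag{3.1}$$

**Lemma 3.1.** *For $\beta\in(0,1]$, the only zeros of $\chi_1$ with $\operatorname{Re}\lambda\ge0$ are $0$ and $\pm\mathrm i\omega$, and they are simple.*

*Proof.* With $P_\pm:=P(s_\pm)$ we have $\chi_1=s_+s_-H$, where

$$H(\lambda):=(1-\beta)P_+P_-+\tfrac\beta2(P_++P_-).$$

By (2.3), $H(\mathrm im\omega)>0$ for every integer $m\ne0$. At all other points of the closed right half-plane, including $\lambda=0$, the values $Z_\pm:=Z(s_\pm)$ are finite. With $E:=1-e^{-\lambda T}$ we have $P_\pm=EZ_\pm$, so

$$H=E\,Z_+Z_-\Big[(1-\beta)E+\frac\beta2\Big(\frac1{Z_+}+\frac1{Z_-}\Big)\Big].$$

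The bracket has positive real part, by Lemma 2.1 and $\operatorname{Re}E\ge0$. Thus $H$ vanishes only at $\lambda=0$, where $E$ has a simple zero. ∎

### 3.2 The transverse modes

Part (a) of the next lemma uses a multiplier that is periodic in the frequency. This device is familiar from absolute stability theory [14, 15].

**Lemma 3.2.** *Let $\beta\in[0,1]$. All zeros of $h_{-\nu}(\cdot;a_*)$ and $\chi_{-\nu}$ have negative real part in each of the following cases:*

*(a) $(1+\nu)a_*\sigma<1$;*

*(b) $a_*\sigma<\pi/2$ and $\nu\le\nu_0$, where $\nu_0>0$ depends only on $\theta$.*

*Proof.* We regard $(\nu,\beta)\in[0,1]^2$ as free parameters. For $\beta=0$ we have $\chi_{-\nu}=h_+h_-$, so it suffices to treat $\chi_{-\nu}$. Its zeros in the closed right half-plane are bounded uniformly in the parameters, and there are none when $(\nu,\beta)=(0,0)$. By Rouché's theorem, we only need to exclude imaginary zeros along a path of parameters starting at $(0,0)$.

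For imaginary $\lambda$, write $s_\pm=\mathrm i\xi_\pm$, so that $\xi_+-\xi_-=2\omega$. Put $Q(\xi):=\mathrm i\xi/h_{-\nu}(\mathrm i\xi;a_*)$, and note that $Q(0)=0$. Provided $h_\pm\ne0$,

$$\frac{\chi_{-\nu}(\lambda)}{h_+h_-}=1-\beta+\frac\beta2\big(Q(\xi_+)+Q(\xi_-)\big). \tag{3.2}$$

(a) Since $a_*\sigma>1/2$, we have $\nu<1$. Hence $M(\xi):=1+\nu e^{-\mathrm i\xi T}$ has positive real part. We compute

$$\overline{M(\xi)}\,\big(e^{-\mathrm i\xi\sigma}+\nu e^{-\mathrm i\xi\tau}\big)=e^{-\mathrm i\xi\sigma}+\nu^2e^{\mathrm i\xi\sigma}+2\nu\cos\xi\tau .$$

The long delay does not appear in the imaginary part. Consequently, for $\xi\ne0$,

$$\operatorname{Re}\frac{\overline{M(\xi)}\,h_{-\nu}(\mathrm i\xi;a_*)}{\mathrm i\xi}=1+\nu\cos\xi T-a_*(1-\nu^2)\frac{\sin\xi\sigma}\xi\ge(1-\nu)\big(1-(1+\nu)a_*\sigma\big)>0.$$

So $h_\pm\ne0$, and $\operatorname{Re}(MQ)>0$ for $\xi\ne0$. Now $M(\xi_+)=M(\xi_-)$, and at least one of $\xi_\pm$ is nonzero. Multiplying (3.2) by $M(\xi_+)$ therefore gives a number with positive real part. This holds for all $\beta\in[0,1]$ and for all smaller values of $\nu$, which proves (a).

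(b) After rescaling time we may assume $\sigma=1$ and $\omega=\theta$. Then $\chi_{-\nu}$ depends only on $(\theta,\nu,\beta)$. By compactness in $\beta$, it suffices to treat $\nu=0$. Write $a:=\theta/(2\sin\theta)<\pi/2$ for the rescaled value of $a_*$.

If $a<1$, part (a) applies. Otherwise $\pi/2<\theta<\theta_c<3\pi/4$, and hence

$$|\xi_+|+|\xi_-|\ge2\theta=4a\sin\theta>(1+\sqrt2)\,a. \tag{3.3}$$

For $\xi\ne0$ we have

$$\frac1{Q(\xi)}=1-a\frac{\sin\xi}\xi-\mathrm ia\frac{\cos\xi}\xi,\qquad\Big|\frac1{Q(\xi)}-1\Big|=\frac a{|\xi|}.$$

Thus $|\arg Q|<\pi/2$ for $|\xi|>a$, and $|\arg Q|<\pi/4$ for $|\xi|>\sqrt2a$. For $0<|\xi|\le a<\pi/2$, the inequalities

$$a\sin|\xi|-|\xi|\le a\Big(1-\frac{2|\xi|}\pi\Big)\le a\cos\xi$$

give $|\arg Q|\le3\pi/4$.

Suppose that both $\xi_\pm$ are nonzero. By (3.3), either both moduli exceed $a$, or one of them exceeds $\sqrt2a$. In both cases $|\arg Q(\xi_+)|+|\arg Q(\xi_-)|<\pi$. The numbers $1$, $Q(\xi_+)$, $Q(\xi_-)$ then lie in an open half-plane whose boundary passes through the origin, so their convex combination (3.2) is nonzero.

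If one of $\xi_\pm$ vanishes, the other has modulus $2\theta>a$, and (3.2) has positive real part. ∎

**Lemma 3.3.** *If $N=2$ or $\tau/\sigma\le r_c$, then $h_{-\nu}(\cdot;a_*)$ has a zero with positive real part.*

*Proof.* Write $h_{-\nu}(s;a)=s+aW(s)$ and let $a>0$ vary. At an imaginary zero we have $s\ne0$ and $a=-s/W(s)$. With $z:=e^{-s\kappa}$,

$$\operatorname{Re}\frac{d\ln a}{ds}=\sigma+\kappa\operatorname{Re}\frac{\nu z}{1+\nu z}. \tag{3.4}$$

For $N=2$ this equals $\sigma+\kappa/2$. For $N\ge3$ and $\tau<2\sigma$ it is at least $\sigma-\kappa>0$. So the imaginary zeros are simple and cross the axis from left to right as $a$ increases. It remains to find one for some $a\in(0,a_*)$.

For $N=2$, take $s=\mathrm i\omega/2$ and $a=a_*\cos(\theta/2)$.

For $N\ge3$, the function $\operatorname{Re}W(\mathrm i\xi)=\cos\xi\sigma+\nu\cos\xi\tau$ is positive at $\xi=0$ and negative at $\xi=\pi/(2\sigma)$. At a zero $\xi$ between these points, $W(\mathrm i\xi)=-\mathrm i|W|$ and $|W|=|1+\nu e^{-\mathrm i\xi\kappa}|>1$. Hence $\mathrm i\xi$ is a characteristic zero for $a=\xi/|W|<\pi/(2\sigma)$. Finally, $\tau/\sigma\le r_c$ means $a_*\ge\pi/(2\sigma)$. ∎

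**Remark 3.4.** If $\tau=2\sigma$ and $N\ge4$, then (3.4) is still positive. The same proof then gives an unstable transverse zero for $a=1$ whenever $\sigma\ge\pi/2$.

### 3.3 Proof of Theorem 1.1

The hypothesis of part 1 is condition (a) of Lemma 3.2. If $\tau\ge4\sigma$, then $\theta\le2\pi/5$ and $\theta/\sin\theta<4/3$, which gives the special case stated there. The hypothesis $\tau/\sigma>r_c$ of part 2 is equivalent to $a_*\sigma<\pi/2$, so Lemma 3.2(b) applies for large $N$.

Let $\Pi:X\to X$ be the time-$T$ map of (1.1). It is of class $C^1$ and has compact derivative [4]. The initial segments of (1.4) form a smooth manifold $\mathcal M$ of fixed points of $\Pi$, of dimension $d+(2d-3)=3d-3$.

By Lemmas 2.1, 3.1 and 3.2, at a point of $\mathcal M$ the derivative $D\Pi$ has the eigenvalue $1$ with algebraic multiplicity $3(d-2)+3=3d-3$. The rest of its spectrum lies in a disc of radius less than one. The generalized eigenspace of $1$ therefore equals the tangent space of $\mathcal M$. On the invariant complement, $D\Pi$ is a strict contraction in an equivalent norm.

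Choose local coordinates $(v,w)$ adapted to this splitting, in which $\mathcal M=\{w=0\}$. Since $\Pi$ is $C^1$ and fixes $\mathcal M$, the image $(v',w')=\Pi(v,w)$ satisfies, near the given point,

$$|w'|\le k|w|,\qquad |v'-v|\le C|w|,$$

for some $k<1$. Hence nearby orbits stay in the chart and converge geometrically to a point of $\mathcal M$. The global Lipschitz bound on $f$ controls the intermediate times, and Euclidean invariance makes the constants uniform over $\mathcal M$. This proves parts 1 and 2.

Part 3 follows from Lemma 3.3, applied to a direction normal to the plane of rotation. ∎

**Remark 3.5.** Formula (3.1) holds for every $\beta>0$. Since $h_{-\nu}(\mathrm i\omega;a_*)=a_*(1+\nu)e^{\mathrm i\theta}$, we find

$$\chi_{-\nu}(0)=a_*^2(1+\nu)^2\Big(1-\beta+\frac{2\beta\sin^2\theta}{1+\nu}\Big).$$

Take $\psi(s)=(1+s)^{-\alpha}$ with $\alpha>1$. If $\sigma$ and $\tau/\sigma$ are large, then $\beta$ is close to $\alpha$ and $\theta$ is small, so $\chi_{-\nu}(0)<0$. On the real axis, $\chi_{-\nu}$ is real and tends to $+\infty$, so it has a positive zero. The rotating consensus is then linearly unstable for all $N\ge2$ and $d\ge2$.

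## 4 Asymptotic consensus for a large set of initial data

### 4.1 Auxiliary results

Fix two agents $i\ne k$ and put $u:=x_i-x_k$. With $\hat x_j:=x_j(t-\tau)$ and $\check x_j:=x_j(t-\sigma)$, system (1.1) gives

$$\dot u=\nu\sum_{j:j\ne i}\big[f(\hat x_j-\check x_i)-f(\hat x_j-\check x_k)\big]+\nu\big[f(\hat x_k-\check x_k)-f(\hat x_i-\check x_k)\big].$$

Thus

$$\dot u(t)=-A(t)u(t-\sigma)-\nu B(t)u(t-\tau), \tag{4.1}$$

where $A(t)$ and $B(t)$ are averages of matrices $Df(z)$. The arguments $z$ lie in the convex hull of the vectors $\hat x_j-\check x_l$, $j,l\in[N]$.

For the rest of this section we work under the assumptions of Theorem 1.2. Then $\theta=2\pi/3$ and $a_*=2\pi/(3\sqrt3\,\sigma)<1$.

Let $Y$ be the quotient of $X$ by the common translations, with the norm $\|x^0\|:=\Delta_x^0$. Let $\Phi(t)$ be the semiflow of (1.1) on $Y$, and let $S_a(t)$ be the linear semiflow obtained for $\psi\equiv a$. Passing to the quotient removes the simple zero $s=0$ of $h_1$.

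Lemma A.1 provides a dominant collective zero $\lambda(a)$ for $a\in J:=[a_*-\delta_0,1]$. Its real part $\gamma(a)$ is strictly increasing, and $\lambda(a_*)=\mathrm i\omega$. Writing $\bar\phi:=N^{-1}\sum_i\phi_i$, define

$$\ell_a(\phi):=\bar\phi(0)+a\int_{-\tau}^0e^{-\lambda(a)(s+\tau)}\bar\phi(s)\,ds-a\int_{-\sigma}^0e^{-\lambda(a)(s+\sigma)}\bar\phi(s)\,ds, \tag{4.2}$$

and set $\ell:=\ell_1$. The map $\ell_a$ vanishes on constants, and differentiation shows that

$$\ell_a(S_a(t)\phi)=e^{\lambda(a)t}\ell_a(\phi).$$

Let $E_a$ consist of the histories $\phi_i(s)=\operatorname{Re}(ce^{\lambda(a)s})$, $i\in[N]$, with $c\in\mathbb C^d$. On such a history, $\ell_a$ takes the value $\frac12h_1'(\lambda(a);a)\,c$. Hence $\ell_a$ is onto, and $Y=E_a\oplus\ker\ell_a$ is the spectral decomposition associated with $\lambda(a)$ and its conjugate. Let $\mathcal Q_a$ be the projection onto $\ker\ell_a$ along $E_a$. The operators $\ell_a$, $\mathcal Q_a$ and $S_a(t)$ depend continuously on $a$ in norm.

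By Lemma A.1 and the compactness of $J$, we can fix $L\ge\tau$ with two properties. First,

$$\|S_a(L)\phi\|\le\tfrac12e^{\gamma(a)L}\|\phi\|\qquad\text{for }a\in J,\ \phi\in\ker\ell_a. \tag{4.3}$$

Second, the time-$L$ solution operator of

$$\dot u(t)=-a_*u(t-\sigma)-\nu a_*u(t-\tau) \tag{4.4}$$

on $C([-\tau,0],\mathbb R^d)$ has norm at most $1/4$.

**Lemma 4.1.** *There is a constant $C$, independent of $\alpha$, such that for all $\phi\in Y$ and $a:=\psi(\|\phi\|)$,*

$$\|\Phi(t)\phi-S_a(t)\phi\|\le C\alpha\|\phi\|\qquad\text{for }0\le t\le L.$$

*Proof.* Let $r:=\|\phi\|>0$. Since $|\dot x_i(t)|\le\|\Phi(t)\phi\|$, Grönwall's inequality gives $\|\Phi(t)\phi\|\le e^{2t}r$. For $|z|\le e^{2L}r$, (2.1) yields

$$|f(z)-az|\le\alpha|z|\,\big|\ln(|z|/r)\big|\le C\alpha r.$$

A second application of Grönwall's inequality proves the claim. ∎

### 4.2 Proof of Theorem 1.2

The proof is an invariant cone argument with a slowly varying coupling strength. Fix $\varepsilon>0$. Below, $o(1)$ refers to $\alpha\to0$. All estimates are uniform in $n$ and in the data satisfying (1.5). Set

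$$\phi_n:=\Phi(nL)x^0,\quad r_n:=\|\phi_n\|,\quad a_n:=\psi(r_n),\quad m_n:=|\ell_{a_n}(\phi_n)|,\quad q_n:=\frac{\|\mathcal Q_{a_n}\phi_n\|}{m_n}.$$

*Step 1: an invariant cone.* By (1.5), $a_0=1-o(1)$. Hence, for small $\alpha$, we have $m_0\ge\varepsilon r_0/2$ and $q_0\le K$ for some $K=K(\varepsilon)\ge1$.

Suppose that

$$q_n\le K,\qquad a_n\ge a_*-\delta_0/2. \tag{4.5}$$

Then $r_n$ and $m_n$ are comparable. Lemma 4.1 and (4.3) give

$$|\ell_{a_n}(\phi_{n+1})|=\big(e^{\gamma(a_n)L}+O(\alpha)\big)m_n,\qquad \|\mathcal Q_{a_n}\phi_{n+1}\|\le\big(\tfrac12e^{\gamma(a_n)L}q_n+O(\alpha)\big)m_n.$$

So $r_{n+1}$ and $r_n$ are comparable, and (2.1) gives $a_{n+1}=a_n+O(\alpha)\in J$. By continuity of $\ell_a$ and $\mathcal Q_a$ in $a$,

$$m_{n+1}=\big(e^{\gamma(a_n)L}+o(1)\big)m_n,\qquad q_{n+1}\le\tfrac12q_n+o(1). \tag{4.6}$$

In particular, $q_{n+1}\le K$.

*Step 2: the coupling strength settles near $a_*$.* Let $b_n:=\psi(m_n)$. Under (4.5), estimate (2.1) gives $b_n=a_n+O(\alpha)$ and $b_{n+1}=b_n+O(\alpha)$. Fix $0<\delta<\delta_0/8$. For small $\alpha$ we have $b_0>a_*$, and (4.6) shows that

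$$m_{n+1}\le m_n\ \text{ if }b_n\le a_*-\delta,\qquad m_{n+1}\ge(1+c_\delta)m_n\ \text{ if }b_n\ge a_*+\delta,$$

with some $c_\delta>0$.

The first implication keeps $b_n\ge a_*-2\delta$. So (4.5) holds for all $n$, by induction. Since $\psi$ vanishes at infinity, the second implication forces $b_n<a_*+\delta$ for some $n$, and it keeps $b_n\le a_*+2\delta$ from then on. As $\delta$ is arbitrary, we conclude with (4.6) that

$$\limsup_{n\to\infty}\big(q_n+|a_n-a_*|\big)=o(1). \tag{4.7}$$

*Step 3: contraction of the diameter.* Let $n$ be sufficiently large, depending on the solution. By (4.7), $\phi_n/r_n$ lies within $o(1)$ of $E_{a_*}$. Lemma 4.1 then gives, for all $j,l\in[N]$ and $0\le t\le L$,

$$x_j(nL+t-\tau)-x_l(nL+t-\sigma)=r_n\big(\operatorname{Re}(c_ne^{\mathrm i\omega t})+o(1)\big).$$

Here $c_n\in\mathbb C^d$ does not depend on $j,l$, and $|c_n|$ lies between two positive constants. The same representation therefore holds for every argument $z$ of $Df$ in (4.1).

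Fix $\eta>0$. The times $t\in[0,L]$ with $|\operatorname{Re}(c_ne^{\mathrm i\omega t})|\le\eta$ form a set of measure $O(\eta)$, on which we use $\|Df\|\le1$. At all other times, $|\ln(|z|/r_n)|$ is bounded in terms of $\eta$ once $\alpha$ is small. There (2.1) and (4.7) give $Df(z)=a_*I+o(1)$. Since $\eta$ is arbitrary,

$$\int_{nL}^{(n+1)L}\big(\|A(t)-a_*I\|+\|B(t)-a_*I\|\big)\,dt=o(1).$$

We now compare (4.1) with (4.4) using Grönwall's inequality. For small $\alpha$ and all large $n$,

$$\max_{s\in[-\tau,0]}|u((n+1)L+s)|\le\tfrac12\max_{s\in[-\tau,0]}|u(nL+s)|.$$

This holds for every pair of agents, so $d_x$ decays exponentially. If the opinions converged, we would have $r_n\to0$ and $a_n\to1$, contradicting (4.7). ∎

## 5 Unconditional consensus and the motion of the common opinion

### 5.1 An a priori bound

**Lemma 5.1.** *Assume (1.2). If $d_x$ is bounded, then $x_j(t-\tau)-x_i(t-\sigma)$ and $\dot x_i(t)$ are bounded on $[0,\infty)$ for all $i,j\in[N]$. Moreover, $\dot x_i$ is Lipschitz continuous on $[\tau,\infty)$.*

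*Proof.* Let $\Lambda(t)$ be the maximum of $|x_j(s-\tau)-x_i(s-\sigma)|$ over $i,j\in[N]$ and $s\in[0,t]$. Then $|\dot x_i|\le\Lambda(t)\psi(\Lambda(t))$ on $[0,t]$. Hence, for $t\ge\tau$,

$$\Lambda(t)\le\Lambda(\tau)+\sup d_x+\kappa\Lambda(t)\psi(\Lambda(t)).$$

Since $\psi$ vanishes at infinity, $\Lambda$ is bounded. The remaining claims follow from (1.1). ∎

### 5.2 Proof of Theorem 1.3

In this proof, the constants $c,C>0$ depend only on $\alpha$ and $\sigma$. In the notation of (4.1), put

$$e:=\hat x_k-\check x_k,\qquad D:=\max\{d_x(t-\sigma),d_x(t-\tau)\},\qquad m:=\psi(|e|+2D).$$

Every argument of $Df$ in $A$ lies within $2D$ of $e$. Hence $(1-\alpha)mI\le A\le I$.

We claim that $b:=-\nu Bu(t-\tau)=\nu\big(f(e)-f(\hat x_i-\check x_k)\big)$ satisfies

$$|b|\le8\nu mD. \tag{5.1}$$

Recall that $s\psi(s)$ is nondecreasing. If $|e|\ge2D$, the segment joining the two arguments stays outside the open ball of radius $(|e|+2D)/4$, so $\|Df\|\le4m$ on it. If $|e|<2D$, both values of $f$ have norm at most $4mD$. This proves (5.1).

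Let $p:=u(t-\sigma)$ and $U:=\int_{t-\sigma}^t|\dot u|^2\,ds$. For $t\ge\sigma$, consider the Lyapunov–Krasovskii functional

$$V(t):=\frac12|u(t)|^2+\frac1{2\sigma}\int_{t-\sigma}^t(s-t+\sigma)|\dot u(s)|^2\,ds.$$

From $u(t)=p+\int_{t-\sigma}^t\dot u\,ds$ we obtain $V\le2(|p|^2+U)$ and

$$\dot V\le\dot u\cdot p+\frac{1+\sigma}2|\dot u|^2-\frac{1-\sigma}{2\sigma}U.$$

Insert $\dot u=-Ap+b$, and use $|Ap|^2\le p\cdot Ap$ and $\sigma<1$. Young's inequality, (5.1) and $m\le1$ give

$$\dot V\le-c\,p\cdot Ap+|b||p|+C|b|^2-cU\le-m\,(cV-C\nu^2D^2).$$

Let $\mathcal V(t)$ be the maximum of $V(t)$ over all pairs of agents. For $t\ge T$ we have $D^2\le2\max_{[t-\tau,t]}\mathcal V$. Therefore, if $N\ge N_0(\alpha,\sigma)$, we obtain the Halanay-type inequality

$$\dot V\le-cm\Big(V-\tfrac12\max_{[t-\tau,t]}\mathcal V\Big).$$

For each $t_0\ge T$, it shows that $\mathcal V$ never exceeds $M_0:=\max_{[t_0-\tau,t_0]}\mathcal V$ after time $t_0$. In particular, $d_x$ is bounded. By Lemma 5.1, $m\ge m_0>0$ for all pairs and all times, and so

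$$\mathcal V(t)\le\tfrac12M_0\big(1+e^{-cm_0(t-t_0)}\big)\qquad\text{for }t\ge t_0.$$

Iterating over intervals of fixed length $\tau+1$ gives exponential decay. ∎

### 5.3 Proof of Theorem 1.4

The equation bounds $|\dot u|$ in (4.1) by $d_x(t-\sigma)+d_x(t-\tau)$. Since $d_x$ is integrable, it is therefore bounded and tends to zero. In particular, Lemma 5.1 applies.

Put $y:=x_1$, $e(t):=y(t-\tau)-y(t-\sigma)$ and $w:=f(e)$. Then $|\dot x_i(t)-w(t)|\le d_x(t-\tau)+d_x(t-\sigma)$ for all $i$, so $\dot x_i-w$ is integrable and tends to zero.

Write $f=\nabla F$. By (2.1), $F$ is convex with a $1$-Lipschitz gradient. Hence

$$\tfrac12|w(t+T)-w(t)|^2\le F(e(t+T))-F(e(t))-w(t)\cdot\big(e(t+T)-e(t)\big). \tag{5.2}$$

The choice $T=\tau+\sigma$ gives the identity

$$e(t+T)-e(t)=-\int_\sigma^\tau\big(\dot y(t+r)-\dot y(t-r)\big)\,dr.$$

We integrate (5.2) over $[\tau,t_1]$. The terms containing $F$ telescope and stay bounded. Replacing $w(t)$ by $\dot y(t)$ in the last term costs a bounded error. Finally,

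$$\int_\tau^{t_1}\dot y(t)\cdot\big(\dot y(t+r)-\dot y(t-r)\big)\,dt$$

telescopes as well, and is bounded in modulus by $2r\sup|\dot y|^2$. So $w(\cdot+T)-w$ is square integrable. Being Lipschitz continuous, it tends to zero. This proves the first claim.

Now let $a_*\ge1$, and let $v$ be a locally uniform limit of translates $\dot y(\cdot+t_n)$ with $t_n\to\infty$. Then $v$ is $T$-periodic and $v=f(\tilde e)$, where $\tilde e(t):=-\int_\sigma^\tau v(t-r)\,dr$. The map $v\mapsto\tilde e$ multiplies the $m$-th Fourier coefficient by $(1-p_m)/a_*$, which is at most $1$ by (2.3). Thus

$$\int_0^Tv\cdot\tilde e\,dt\le\int_0^T|v|^2\,dt.$$

But $v\cdot\tilde e=|v|^2/\psi(|\tilde e|)>|v|^2$ wherever $v\ne0$. Hence $v=0$, and the Arzelà–Ascoli theorem gives $\dot x_i\to0$. ∎

## Appendix A

We show that for $\tau=2\sigma$ one pair of collective zeros dominates the spectrum at every coupling strength above $a_*$.

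**Lemma A.1.** *Let $\tau=2\sigma$ and $N\ge9$. There are $\delta_0\in(0,a_*)$ and a continuous family $\lambda(a)$, $a\ge a_*-\delta_0$, of simple nonreal zeros of $h_1(\cdot;a)$ with the following properties. We have $\lambda(a_*)=\mathrm i\omega$, and $\gamma(a):=\operatorname{Re}\lambda(a)$ is strictly increasing. All zeros of $h_1(s;a)/s$ other than $\lambda(a)$ and $\overline{\lambda(a)}$, and all zeros of $h_{-\nu}(\cdot;a)$, have real part less than $\gamma(a)$.*

*Proof.* Rescale time so that $\sigma=1$, and write $s=\gamma+\mathrm i\xi$ with $\gamma,\xi\ge0$. The zeros of $h_1(s;a)/s$ solve $G(s)=-1/a$, where

$$G(s):=\int_1^2e^{-sr}\,dr=\frac{e^{-s}(1-e^{-s})}s.$$

*Step 1: the dominant branch.* Write $|G|^2$ as a double integral, and integrate first over the difference of the two variables. This gives

$$|G(s)|^2=\int_1^2e^{-2\gamma u}\,w(u)\,du,\qquad w(u):=\frac2\xi\sin\big(\xi(1-|2u-3|)\big).$$

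For $\xi\in[0,\pi]$, the weight $w$ is positive almost everywhere, symmetric about $u=3/2$, and strictly decreasing in $\xi$. Hence $|G|$ is strictly decreasing in $\xi\in[0,\pi]$, and

$$-\partial_\xi\arg G=-\operatorname{Re}\frac{G'}G=-\tfrac12\partial_\gamma\ln|G|^2\in\big(1,\tfrac32\big].$$

So $G(\gamma+\mathrm i\xi)$ first meets the negative axis at some $\xi_1(\gamma)\in[2\pi/3,\pi)$, which depends smoothly on $\gamma$.

Put $s_1:=\gamma+\mathrm i\xi_1$ and $\hat a(\gamma):=1/|G(s_1)|$. Then $\xi_1(0)=2\pi/3$, $\hat a(0)=a_*$, and $\hat a(\gamma)\to\infty$ as $\gamma\to\infty$. Differentiating $G(s_1)=-1/\hat a$ gives $(\hat a'/\hat a)\operatorname{Re}(-G/G')=1$, so $\hat a'>0$. Inverting $\hat a$ defines the simple zeros $\lambda(a)$ for $a\ge a_*$. The implicit function theorem extends the branch slightly below $a_*$.

It now suffices to prove the following claim: if $s\ne0$ is a zero of $h_1(\cdot;a)$ different from $s_1$, or a zero of $h_{-\nu}(\cdot;a)$, then $a>\hat a(\gamma)$. The claim gives the asserted dominance for $a\ge a_*$. Dominance persists slightly below $a_*$ by continuity of the zeros.

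*Step 2: collective zeros.* Here $\xi>\xi_1$. Put $m:=e^{-\gamma}\in(0,1]$. We know that $|G|$ decreases up to $\xi=\pi$, and for $\xi>\pi$ we have

$$|G(s)|\le\frac{m(1+m)}{|s|}<|G(\gamma+\mathrm i\pi)|.$$

So $|G(s)|<|G(s_1)|$, which is the claim.

*Step 3: transverse zeros.* Let $z:=e^{-s}$, $z_1:=e^{-s_1}$ and $S:=\sqrt{1+m+m^2}$. Since $\cos\xi_1\le-1/2$, we have $|1-z_1|\ge S$. Therefore

$$a=\frac{|s|}{m|1+\nu z|},\qquad \hat a(\gamma)\le\frac{|s_1|}{mS},$$

and it suffices to show that

$$S\,|s|/|s_1|>|1+\nu z|. \tag{A.1}$$

If $\xi\ge\xi_1$, this follows from $S>1+m/2$ and $\nu\le1/8$. There is no zero with $\xi=0$, so assume $0<\xi<\xi_1$.

The function $\Theta(\xi):=\xi+\arg(\gamma+\mathrm i\xi)$ is nonnegative and has derivative at least $1$. The two characteristic equations give

$$\Theta(\xi_1)=\pi+\varphi,\qquad \Theta(\xi)\ge\pi-\arcsin(\nu m),$$

where $\varphi:=\arg(1-z_1)\in(0,\pi/2)$ satisfies $\sin\varphi\le\sqrt3\,m/(2S)\le1/2$. Using $\arcsin y\le\pi y/3$ on $[0,1/2]$, we obtain

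$$\xi_1-\xi\le\varphi+\arcsin(\nu m)\le\frac\pi3\Big(\frac{\sqrt3\,m}{2S}+\nu m\Big). \tag{A.2}$$

Now $|s|/|s_1|\ge\xi/\xi_1$ and $\xi_1\ge2\pi/3$. Moreover, $S\ge1+m/2+m^2/5$ and $\sqrt3/4<7/16$. Hence

$$S\frac{|s|}{|s_1|}\ge S\Big(1-\frac m{16}\Big)-\frac7{16}m\ge1+\Big(\frac15-\frac1{32}-\frac1{80}\Big)m^2=1+\frac5{32}m^2.$$

On the other hand, (A.2) and $\varphi\le\pi/6$ give $\pi/2-\arcsin(\nu m)\le\xi<\pi$. Thus $\cos\xi\le\nu m$, and

$$|1+\nu z|\le\sqrt{1+3\nu^2m^2}\le1+\frac3{128}m^2.$$

This proves (A.1). ∎
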